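# Convex Function Approximation for Solving Games: Tight Error Exponents for $f$-Regression Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression counterfactual regret minimization with link function $f$ ($f$-RCFR) can plateau at an exploitability that depends on how well its regressor fits. Existing analyses bound this plateau by $O(\delta^{1/2})$, where $\delta^2$ bounds the excess training objective. We determine the worst-case exponent for convex regressors, assuming full traversals, simultaneous updates, uniform averaging, and exact minimization of a penalized squared loss. With a polynomial link ($p\ge2$) or a tuned exponential link, every convex class or penalty has plateau $O(\delta^{2/3})$. Linear features with an $\ell_q^q$ penalty, $1\le q\le2$, have plateau $O(\delta^{2/(4-q)})$, which runs from $\delta^{2/3}$ for the lasso to $\delta$ for ridge regression. None of these exponents can be improved. For convex classes and for $q<2$, our lower bounds hold in self-play in one game with three information states per player. They hold at every iteration and for every fixed monotone log-concave link, including all polynomial and exponential links.

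## 1 Introduction

**Counterfactual Regret Minimization (CFR)** [15] solves a zero-sum game by running a regret minimizer at each information state. When a table of regrets is too large to store, **Regression CFR (RCFR)** [14] refits a model to the accumulated regrets after every iteration and plays according to its predictions. Deep CFR [3] follows this design with neural networks and sampling.

Waugh *et al.* [14] observed that the exploitability of RCFR levels off at a height set by the accuracy of the regressor. If average regrets are predicted to within $\delta$, their analysis and that of Morrill [12] bound this plateau by $O(\delta^{1/2})$. The analysis of Deep CFR rests on the same inequality. D'Orazio *et al.* [4, 5] improved its dependence on the number of actions and extended it to other **link functions**, using the framework of Greenwald *et al.* [7]. They call the resulting algorithm **$f$-RCFR**. Their bounds for polynomial links with $p\ge2$ and for the tuned exponential link again give a square root. We know of no better exponent for a nonlinear regressor that is refitted in this way, and of no self-play lower bound on the plateau.

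These analyses use only the size of each prediction error. However, successive errors come from one optimization problem with slowly changing data, so they are related. How far can this improve the bounds, and can a different link improve them further?

In this paper, we first show that the residuals of a convex regressor have bounded quadratic variation over a run. We use this to lower the plateau from $\delta^{1/2}$ to $\delta^{2/3}$ without changing the algorithm. Here $\delta$ is the misspecification of Definition 3.1, which includes any penalty. Smoother penalties give better exponents, up to a linear rate for the ridge regression used by D'Orazio *et al.* We then prove matching lower bounds. For exact fits with full traversals, simultaneous updates and uniform averaging, and for a polynomial link with $p\ge2$ or a tuned exponential link, the worst-case plateaus are as follows.

| Regressor | Bound from [5] | Worst-case plateau |
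|---|---|---|
| ridge | $O(\delta^{1/2})$ | $\Theta(\delta)$ |
| $\ell_q^q$ penalty, $1<q<2$ | $O(\delta^{1/2})$ | $\Theta(\delta^{2/(4-q)})$ |
| lasso; general convex classes or penalties | $O(\delta^{1/2})$ | $\Theta(\delta^{2/3})$ |
| arbitrary closed classes | $O(\delta^{1/2})$ | $\Theta(\delta^{1/2})$ |

The last three lower bounds use one fixed game and no adversarial opponent. The regressor is chosen before the link, and the bound holds at every iteration for every fixed link in a log-concave family (Definition 2.1). Thus no choice of degree or temperature improves these exponents.

Several ingredients have precedents. Our quadratic variation estimate is a strongly convex form of the be-the-leader argument [8]. A linear dependence on error is familiar from Politex [1], which adds up separate fits. Convexity of the class is also known to improve statistical rates under the squared loss [9]. Our lower bound adapts the energy argument of Mertikopoulos *et al.* [11] and Bailey and Piliouras [2], who show that exact no-regret learners cycle around, or move away from, an interior equilibrium. Hart and Mas-Colell's regret matching [10] is the basic example of the learners that we study.

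Section 2 bounds regret when most of the error varies slowly. Section 3 shows that convex regressors produce such errors, and Section 4 gives the lower bounds. **Proofs not given in the text are in Appendix B.**

## 2 Online Decision Problems

### 2.1 Background

In an **online decision problem (ODP)**, a learner chooses a policy $\sigma_t$ over a finite set $A$ and then observes a reward vector $r_t\in[-U,U]^A$. Its instantaneous regret is $\rho_t=r_t-(\sigma_t\cdot r_t)\mathbf 1$ and its cumulative regret is $R_t=\sum_{k\le t}\rho_k$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Norms without a subscript are Euclidean.

A link function $f:\mathbb R\to\mathbb R_+$ acts on vectors componentwise. Given estimates $\tilde R_t$ with $\tilde R_0=0$, **approximate regret-matching** plays $\sigma_{t+1}\propto f(\tilde R_t)$, and plays uniformly if $f(\tilde R_t)=0$. The **polynomial** link is $f(x)=(x^+)^{p-1}$ and the **exponential** link is $f(x)=e^{x/\tau}$.

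**Definition 2.1.** A **log-concave link** is a function $f:\mathbb R\to\mathbb R_+$ that is continuous, nondecreasing, log-concave, and positive on $(0,\infty)$.

This covers every $p>1$ and every $\tau>0$, as well as the softplus and logistic functions.

### 2.2 Approximate Regret-Matching with Drift

We separate the estimation error into a drift with a short path and a small remainder.

**Definition 2.2.** The errors $E_k=\tilde R_k-R_k$ have an **$(\alpha,\beta)$-split** at time $t$ if there are vectors $S_0=0,S_1,\dots,S_t$ with
$$\sum_{k=1}^t\|S_k-S_{k-1}\|\le\alpha t,\qquad \sum_{k=1}^t\|E_k-S_k\|\le\beta t^2 .$$

The drift $S_k$ appears only in the analysis, so it may depend on the future. We evaluate the usual potential at $R_k+S_k$, using the following variant of the approximate Blackwell condition of [5].

**Theorem 2.3.** Let $G$ be convex with gradient $g$, where $g(x)$ is a nonnegative multiple of $f(x)$ for each $x$. Suppose that $G(x+y)\le G(x)+g(x)\cdot y+\eta\|y\|_*^2$ for all $x,y$ and some norm $\|\cdot\|_*$. Then approximate regret-matching satisfies, for every $x$,
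$$G(x+\rho_k)\le G(x)+\eta\|\rho_k\|_*^2+2\eta\|\tilde R_{k-1}-x\|_*\|\rho_k\|_* .$$

### 2.3 Bounds for Specific Link Functions

**Theorem 2.4 (polynomial).** If $p\ge2$ and the errors have an $(\alpha,\beta)$-split at time $t$, then
$$\frac1t\max_aR_t(a)\le2\alpha+2\sqrt{p-1}\,|A|^{1/p}\left(\frac U{\sqrt t}+\sqrt{U\beta}\right).$$

**Theorem 2.5 (exponential).** If $\tau>0$ and the errors have an $(\alpha,\beta)$-split at time $t$, then
$$\frac1t\max_aR_t(a)\le2\alpha+\frac{\tau\ln|A|}t+\frac{2U(U+\beta t)}\tau .$$

Errors with $\|E_k\|\le\delta k$ always have a $(0,\delta)$-split, which recovers the known square root. Any part of the error that can be moved into the drift is charged only linearly.

## 3 Extensive-Form Games

### 3.1 Background

Consider a finite two-player zero-sum game with perfect recall and utilities in $[-U,U]$. Let $\mathcal S$ contain the information states of both players, and let $|\mathcal A|\ge2$ be the largest number of actions at a state. CFR treats each state as an ODP whose rewards are the **counterfactual values** of its actions. These are expected utilities weighted by the reach probabilities of chance and the opponent, and they lie in $[-U,U]$.

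From now on, $\rho_t$ and $R_t$ collect the regrets of all state-action pairs. Both players update simultaneously from exact counterfactual values. The **exploitability** $\varepsilon_t$ is the mean of the two best response values against the uniform sequence-weighted average of the first $t$ profiles. The CFR Theorem [15] gives
$$\varepsilon_t\le\frac1{2t}\sum_{s\in\mathcal S}\Big(\max_aR_t(s,a)\Big)^+. \tag{1}$$

### 3.2 $f$-RCFR

A **regressor** is a proper lower semicontinuous penalty $\Omega$, with values in $[0,\infty]$, on prediction vectors. Following [14], $f$-RCFR trains on all past instantaneous regrets, so it minimizes $\frac1t\sum_{k\le t}\|y-\rho_k\|^2+\Omega(y)$. Equivalently, it sets $z_t=R_t/t$ and uses
$$\tilde R_t=t\,y(z_t),\qquad y(z)\in\arg\min_y\ \|y-z\|^2+\Omega(y).$$
Let $h(z)$ be the minimum value, and let $e(z)=y(z)-z$ be the **residual**. Let $Z$ be the convex hull of the instantaneous regret vectors of all profiles.

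**Definition 3.1.** The **misspecification** of a regressor is $\sup_{z\in Z}\sqrt{h(z)}$.

Least squares over a closed class is the case where $\Omega$ is zero on the class and infinite elsewhere. Its misspecification is the largest distance from a point of $Z$ to the class. Separate models for different players or actions are covered by adding their penalties.

A regressor is **convex** if $\Omega$ is convex. A **$q$-bridge regressor** [6], for $1\le q\le2$, predicts $y_0+Bw$ from a fixed offset $y_0$ and feature matrix $B$. It pays the penalty $P(w)=\sum_j\lambda_j|w_j|^q$, where $\lambda_j\ge0$. The lasso is $q=1$ and ridge regression is $q=2$. By linearity, the ridge implementation in [5] is an instance of this model.

### 3.3 Bounds for Specific Regressors

The next lemma limits how quickly the residuals $e_k=e(z_k)$ can change.

**Lemma 3.2.** Consider a $q$-bridge regressor, or any convex regressor with $q$ set to $1$. Suppose that its misspecification is at most $\delta>0$. For every run of length $t$ there are numbers $0\le J_1\le\dots\le J_t\le1$ such that
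$$j\,\|e_j-e_k\|\le4\delta t\,(J_k-J_j)^{q/2}\qquad(1\le j\le k\le t).$$

**Theorem 3.3.** Under the assumptions of Lemma 3.2, suppose that $\delta\le U\sqrt{|\mathcal S|}$ and let
$$\epsilon=\left(\frac{\delta}{U\sqrt{|\mathcal S|}}\right)^{2/(4-q)}.$$
Then $f$-RCFR guarantees
$$\varepsilon_t\le C_f\,|\mathcal S|\,U\left(t^{-1/2}+10\epsilon\right).$$
For the polynomial link with $p\ge2$, the constant is $C_f=\sqrt{p-1}\,|\mathcal A|^{1/p}$. For the exponential link with $\tau=U\sqrt{2t(1+4\epsilon^2t)/\ln|\mathcal A|}$, it is $C_f=\sqrt{2\ln|\mathcal A|}$.

*Proof.* Partition $[0,1]$ into $m=\lceil1/\epsilon\rceil\le2/\epsilon$ intervals of equal length. Group the iterations by the interval that contains $J_k$. This gives at most $m$ consecutive blocks, with last iterations $t_1<t_2<\cdots$. Set $S_k=ke_{t_b}$ for $k$ in block $b$.

Since $E_k=ke_k$, Lemma 3.2 gives $\|E_k-S_k\|\le4\delta tm^{-q/2}$. Together with the concavity of $x^{q/2}$, it also gives
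$$\sum_k\|S_k-S_{k-1}\|\le\delta t+\sum_bt_b\|e_{t_{b+1}}-e_{t_b}\|\le5\delta t\,m^{1-q/2}.$$
Substituting $\delta=U\sqrt{|\mathcal S|}\,\epsilon^{2-q/2}$ yields a split with $\alpha=8U\sqrt{|\mathcal S|}\,\epsilon$ and $\beta=4U\sqrt{|\mathcal S|}\,\epsilon^2$.

Restricting $S_k$ to a state $s$ gives a split $(\alpha_s,\beta_s)$ for its ODP. By Cauchy–Schwarz, the averages of $\alpha_s$ and $\beta_s$ over states are at most $8U\epsilon$ and $4U\epsilon^2$. The bounds of Theorems 2.4 and 2.5 are concave and increasing in these parameters. For either link, (1) therefore gives
$$\varepsilon_t\le|\mathcal S|U\big(8\epsilon+C_f(t^{-1/2}+2\epsilon)\big).$$
The claim follows because $C_f\ge1$. ∎

The linear rate for $q=2$ is optimal for a simple reason. Take a game that consists of one choice between utilities $1$ and $1-\delta$. The regressor that always predicts zero has misspecification $\delta$ and exploitability $\delta/4$. The other exponents need a construction.

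## 4 Lower Bounds

### 4.1 Game

The game $\Gamma$ is a biased version of matching pennies in which neither player observes the other. At an **early** state, each player calls a face, $\mathsf H$ or $\mathsf T$, or waits ($\mathsf W$). A player who waits calls a face at a **late** state. A player who calls $\mathsf H$ early makes one more binary choice, at an **idle** state, which does not affect utilities.

The faces have values $c=(c_{\mathsf H},c_{\mathsf T})=(\frac13,-\frac23)$. Player 2 pays player 1 the product of the two called values. In addition, a player who calls early pays the opponent $K=16000$. In equilibrium, both players wait and then play $\sigma^*=(\frac23,\frac13)$, which satisfies $\sigma^*\cdot c=0$.

For player $i$, let $\pi_i$ be the probability of calling early. Let $v_i$ be the mean face value of the late policy, and let $V_i$ be the overall mean face value. Then $|V_i-v_i|\le\pi_i$. With $\varsigma_1=1$ and $\varsigma_2=-1$, player $i$'s instantaneous regrets for $a\in\{\mathsf H,\mathsf T\}$ and for $\mathsf W$ are
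$$\begin{aligned}
\rho(\text{late},a)&=\varsigma_iV_{-i}(c_a-v_i),\\
\rho(\text{early},a)&=\varsigma_iV_{-i}(c_a-V_i)-K(1-\pi_i),\\
\rho(\text{early},\mathsf W)&=\varsigma_iV_{-i}(v_i-V_i)+K\pi_i .
\end{aligned}\tag{2}$$
Regrets at the idle state are zero.

### 4.2 Regressors

List a player's coordinates as (late $\mathsf H,\mathsf T$; early $\mathsf H,\mathsf T,\mathsf W$). Define the following vectors, each zero on all other coordinates:

- $\mathbf n_i=(\frac13,-\frac23;\,-\frac13,\frac23,-\frac13)$ on player $i$'s coordinates;
- $\mathbf b_i=(5,1;\,-5,-1,6)$ on player $i$'s coordinates;
- $\mathbf a_i=\frac12\varsigma_{-i}(1,-1;\,1,-1,0)$ on the *opponent's* coordinates;
- $\mathbf o_i$, the indicator of one action at player $i$'s idle state.

These eight vectors are orthogonal, with $\|\mathbf a_i\|=\|\mathbf o_i\|=1$, $\|\mathbf b_i\|^2=88$ and $\|\mathbf n_i\|^2=\nu:=11/9$.

By (2), $\rho(\text{late},a)-\rho(\text{early},a)+\rho(\text{early},\mathsf W)=K$. Hence all $z\in Z$ have the same projection $z^\circ$ onto the span of the $\mathbf n_i,\mathbf b_i,\mathbf o_i$. Also $\mathbf a_i\cdot\rho=V_i$, so $x_i:=\mathbf a_i\cdot z\in[-\frac23,\frac13]$ is player $i$'s average face value.

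Fix a small $\theta>0$. Our predictions have the form
$$y=z^\circ+y^\perp+\sum_{i=1}^2\big[u_i(\mathbf a_i+\theta\mathbf n_i)+w_i\mathbf a_i+3\omega\mathbf b_i+\zeta_i\mathbf o_i\big], \tag{3}$$
where $y^\perp$ ranges freely over the orthogonal complement of the eight vectors. Write $\operatorname{clip}$ for projection onto $[-\theta,\theta]$. We use three regressors.

- **Bridge**, for $1\le q<2$. Set $\omega=\theta^{3-q}$ and $\zeta_i=0$. The penalty is $\frac{2\nu}q\theta^{4-q}(|w_1|^q+|w_2|^q)$.
- **Polyhedral.** Set $\omega=2\theta^2$. Use least squares subject to $\zeta_i\ge\sqrt{\nu\theta^3}\,(1+|w_i|)$.
- **Nonconvex.** Set $\omega=\theta^2$. Use least squares subject to $u_i=\operatorname{clip}(u_i+w_i)$ and $\zeta_i=\theta\sqrt{\nu(\theta^2-u_i^2)}$.

Each of them slightly favors the face that a player has already called too often.

**Definition 4.1.** A regressor for $\Gamma$ has **$\theta$-feedback** if, for all $z\in Z$ and apart from the idle coordinates,
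$$e(z)=\sum_{i=1}^2\big[\psi(x_i)(\mathbf n_i-\kappa\mathbf a_i)+3\omega\mathbf b_i\big].$$
Here $\theta^2\le\omega\le10^{-9}\theta$ and $0\le\kappa\le2\theta$. The function $\psi:[-1,1]\to[-\omega,\omega]$ must be odd, nondecreasing, $\theta$-Lipschitz and concave on $[0,1]$, with slope at least $\theta/3$ on $[-\theta/2,\theta/2]$.

**Lemma 4.2.** For all sufficiently small $\theta$, depending only on $q$, the three regressors have $\theta$-feedback. Their misspecifications are at most $40\theta^{2-q/2}$, $40\theta^{3/2}$ and $40\theta^2$, respectively.

### 4.3 Results and Analysis

**Theorem 4.3.** Run $f$-RCFR on $\Gamma$ with a regressor that has $\theta$-feedback. For every fixed log-concave link and every $t\ge1$,
$$\varepsilon_t\ge10^{-7}\theta .$$

The proof follows a nondecreasing potential. An almost conserved quantity keeps the current policies a constant distance from equilibrium. Whenever the average policies are close to equilibrium on the scale $\theta$, the feedback then raises the potential by a constant multiple of $\theta$ per iteration. Feedback is therefore needed only on a window of width $\theta$. The lasso supplies it at a training cost of order $\theta^3$, which is the source of the exponent $2/3$.

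Solving for $\theta$ in Lemma 4.2 gives our main lower bound.

**Corollary 4.4.** Fix $q\in[1,2)$. For every sufficiently small $\delta>0$, there are regressors for $\Gamma$ with misspecification at most $\delta$ such that, for every fixed log-concave link and every $t\ge1$:

1. $\varepsilon_t\ge10^{-9}\delta^{2/(4-q)}$ with a $q$-bridge regressor;
2. $\varepsilon_t\ge10^{-9}\delta^{2/3}$ with least squares over a convex polyhedron;
3. $\varepsilon_t\ge10^{-9}\delta^{1/2}$ with least squares over a closed nonconvex class.

The first two parts match Theorem 3.3, and the third shows that the theorem needs convexity. The link may be chosen with knowledge of the game, the regressor and the final iteration.

Sharing one model between the players is not essential. Let chance publicly assign the two roles uniformly at random, and double the utilities. Each player then owns a copy of all six states and can fit them with a private copy of the regressor. By induction, the players have identical policies, and each player's regret vector equals the full regret vector in $\Gamma$. The lower bounds carry over up to constant factors.

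Refitting, on the other hand, is essential. Consider the two-step update $\tilde R_t=\sum_{k\le t}y(\rho_k)$ described in [5] in connection with Politex. Its errors have a $(\delta,0)$-split, so the $q=2$ bound of Theorem 3.3 holds for every regressor. For a convex class, $\tilde R_t/t$ also remains in the class. The two updates coincide for ridge regression. With our lasso and $p=2$, however, refitting has plateau $\Theta(\delta^{2/3})$ while adding the fits has plateau $O(\delta)$.

## 5 Conclusions

For polynomial links with $p\ge2$ and the tuned exponential link, the square root in the $f$-RCFR bounds improves to $\delta^{2/3}$ for convex regressors and to $\delta^{2/(4-q)}$ for bridge regressors. These exponents are optimal in the worst case, and no fixed log-concave link improves them.

The results concern exponents. Our constants are not optimized and our features are built for the purpose, so the lower bounds do not predict which link performs better in a particular game. They do not cover alternating updates, weighted averaging, bootstrapped targets, or links that change during a run. The exact exponents for polynomial links with $1<p<2$ are also not determined here.

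## A Existing Results

**Lemma A.1** ([7]). The hypotheses of Theorem 2.3 hold in the following cases:

- the polynomial link with $p\ge2$, for $G(x)=\|x^+\|_p^2$, $\eta=p-1$ and the norm $\|\cdot\|_p$;
- the exponential link, for $G(x)=\tau\ln\sum_ae^{x_a/\tau}$, $\eta=1/(2\tau)$ and the norm $\|\cdot\|_\infty$.

**Lemma A.2** ([13, Theorem 2.1.5]). Suppose that $G$ is convex with gradient $g$, and that $G(x+y)\le G(x)+g(x)\cdot y+\eta\|y\|_*^2$ for all $x,y$. Then $(g(x)-g(x'))\cdot y\le2\eta\|x-x'\|_*\|y\|_*$ for all $x,x',y$.

## B Proofs

### B.1 Proof of Theorems 2.3, 2.4 and 2.5

The vector $g(\tilde R_{k-1})$ is a multiple of $\sigma_k$, so it is orthogonal to $\rho_k$. Thus $g(x)\cdot\rho_k=(g(x)-g(\tilde R_{k-1}))\cdot\rho_k$, and Lemma A.2 proves Theorem 2.3.

For the other two theorems, let $\hat R_k=R_k+S_k$ and $W_k=\|E_k-S_k\|$, and apply Theorem 2.3 at $x=\hat R_{k-1}$.

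For the polynomial link, $\|\rho_k\|_p\le\Delta:=2U|A|^{1/p}$ and $\|\cdot\|_p\le\|\cdot\|$. Therefore
$$\|\hat R_k^+\|_p\le\sqrt{\|\hat R_{k-1}^+\|_p^2+(p-1)(\Delta^2+2\Delta W_{k-1})}+\|S_k-S_{k-1}\|.$$
Since $\sqrt{(x+y)^2+d}\le\sqrt{x^2+d}+y$ for $x,y,d\ge0$, induction gives
$$\|\hat R_t^+\|_p\le\sqrt{(p-1)(\Delta^2t+2\Delta\beta t^2)}+\alpha t.$$

For the exponential link, $G$ is 1-Lipschitz and $\|\rho_k\|_\infty\le2U$. Summing over $k$ gives
$$\max_a\hat R_t(a)\le G(\hat R_t)\le\tau\ln|A|+\frac{2U^2t+2U\beta t^2}\tau+\alpha t .$$

In both cases, replacing $\hat R_t$ by $R_t$ costs at most $\|S_t\|\le\alpha t$. ∎

### B.2 Proof of Lemma 3.2

Fix $j<k$ and let $\gamma=(k-j)/k$. Let $\bar z\in Z$ be the average of $\rho_{j+1},\dots,\rho_k$, so that $z_k=(1-\gamma)z_j+\gamma\bar z$.

*Convex regressors, including the lasso.* The function
$$Q(y,z)=\|y-z\|^2-\|y-z-e_k\|^2+\Omega(y)$$
is jointly convex, because its quadratic terms cancel. Strong convexity of the training objective gives $h(z_k)\le Q(y,z_k)$ for all $y$. Taking $y=(1-\gamma)y(z_j)+\gamma y(\bar z)$ yields
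$$h(z_k)\le(1-\gamma)\big(h(z_j)-\|e_j-e_k\|^2\big)+\gamma\delta^2 .$$
Define $J_k=k(\delta^2-h(z_k))/(t\delta^2)\in[0,1]$. Multiplying the last inequality by $k$ gives
$$j\|e_j-e_k\|^2\le t\delta^2(J_k-J_j).$$
Thus $J$ is nondecreasing, and the claim follows from $j\le t$.

*Bridge regressors with $q>1$.* Let $w$ and $\bar w$ be optimal weights for $z_j$ and $\bar z$. Then $P(w),P(\bar w)\le\delta^2$ and $2B^\top e_j+\nabla P(w)=0$. By this identity, the objective for $z_k$ at weights $w+d$ differs by a constant from
$$\|y_0+B(w+d)-z_k-e_j\|^2+D(d),$$
where $D(d)=P(w+d)-P(w)-\nabla P(w)\cdot d\ge0$.

The map $x\mapsto\operatorname{sign}(x)|x|^{q-1}$ is $(q-1)$-Hölder with constant at most $2$, so $D(d)\le2P(d)$. Comparing the minimizer with $d=\gamma(\bar w-w)$ gives
$$\|e_k-e_j\|^2\le\gamma^2\|e(\bar z)-e_j\|^2+2\gamma^qP(\bar w-w)\le4\gamma^2\delta^2+8\gamma^q\delta^2\le16\gamma^q\delta^2 .$$
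Since $j\gamma^{q/2}\le t\,((k-j)/t)^{q/2}$, we may take $J_k=k/t$. ∎

### B.3 Proof of Lemma 4.2

In (3), $y^\perp$ fits its component of $z$ exactly. By orthogonality, the rest of the objective separates over players. Dropping the index $i$, each squared error is
$$(u+w-x)^2+\nu\theta^2u^2+\zeta^2+792\omega^2 .$$
We take $\psi(x)=\theta u(x)$, where $u(x)$ is the optimal weight. It is odd by symmetry, so assume $0\le x\le1$.

For the two convex regressors, the objective is strictly convex in $(u,w)$ after eliminating $\zeta$. Optimality in $u$ gives $x-u-w=\nu\theta^2u$. The residual thus has the required form with $\kappa=\nu\theta$.

*Bridge.* Optimality in $w$ gives $u\in\theta^{2-q}\,\partial(|w|^q/q)$. For $q=1$, this means $u=\operatorname{clip}(x/(1+\nu\theta^2))$, which has all the required properties. For $q>1$, put $k=1/(q-1)>1$. Then
$$x=(1+\nu\theta^2)u+\theta(u/\theta)^k .$$
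The right side is convex in $u\ge0$ and has slope at least $1$. For $u\le\theta/2$, its slope is at most $1+\nu\theta^2+k2^{1-k}\le3$. So $u(x)$ is concave, increasing and 1-Lipschitz, with slope at least $1/3$ on $[0,\theta/2]$. Finally, $w\le x\le1$ gives $u\le\theta^{2-q}$, so $\psi\le\omega$.

*Polyhedral.* The constraint on $\zeta$ is tight, and optimality in $w$ gives $u\in\theta(1+|w|)\,\partial|w|$. Hence
$$x=(1+\nu\theta^2)u+(u/\theta-1)^+.$$
The same properties follow, now with $u\le2\theta$.

*Nonconvex.* On the feasible set, the objective is $(u+w-x)^2+\nu\theta^4+792\omega^2$. Its unique minimizer has $u+w=x$ and $u=\operatorname{clip}(x)$. This gives the required form with $\kappa=0$.

In all three cases, $\theta^2\le\omega\le10^{-9}\theta$ for small $\theta$. To bound $h$, use $u=0$ and $w=x$ in the first two cases, and the minimizer in the third. The resulting bounds are
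$$2(2\nu\theta^{4-q}+792\omega^2),\qquad 2(4\nu\theta^3+792\omega^2),\qquad 2(\nu\theta^4+792\omega^2).$$
These are at most $1600\theta^{4-q}$, $1600\theta^3$ and $1600\theta^4$, respectively. ∎

### B.4 Properties of Log-Concave Links

Let $F(x)=\int_{-\infty}^xf$. Define $\tau=F(0)/f(0)$, with $\tau=0$ if $f(0)=0$. For the exponential link, this is the temperature. When $\tau<\infty$, define the potential
$$\ell(R)=F^{-1}\big(F(R_{\mathsf H})+F(R_{\mathsf T})\big)-F^{-1}\big(2F(0)\big),\qquad R\in\mathbb R^2,$$
where $F^{-1}(0)=\inf\{x:f(x)>0\}$.

**Lemma B.1.** Let $f$ be a log-concave link. Parts (b)–(d) assume $\tau<\infty$.

(a) If $f(x)>0$, $D>0$ and $f(x-D)\le f(x)/1.9$, then $\tau\le x^-+3D$.

(b) We have $\max R\le\ell(R)+\tau$. If $\ell(R)>-\tau$, then $f(R)\ne0$.

(c) Suppose $f(R)\neq0$ and let $\sigma\propto f(R)$. Then $2\max R\ge\ell(R)-\ell(R)^-$, and for all $d\in\mathbb R^2$,
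$$\ell(R+d)\ge\ell(R)+\min\{\sigma\cdot d,\ 2\sigma\cdot d\}.$$

(d) If in addition $|\sigma\cdot c|\le1/100$, then $\sigma^*\cdot R\ge\ell(R)/2-\ell(R)^-+\tau/180$.

*Proof.* By log-concavity, for each $D\ge0$ the ratio $f(x-D)/f(x)$ is nondecreasing in $x$ where $f(x)>0$. Integrating over $D$ shows that $F/f$ is also nondecreasing.

(a) To the left of $x'=\min\{x,0\}$, each step of length $D$ divides $f$ by at least $1.9$. Summing a geometric series gives $F(x')\le3Df(x')$. Hence $F(0)\le(3D+x^-)f(0)$.

(b) Since $F(\tau)\ge2F(0)$, we have $0\le F^{-1}(2F(0))\le\tau$. This proves the first claim. If $f(R)=0$, then $\ell(R)\le F^{-1}(0)\le-\tau$.

(c) Suppose $f(R)\ne0$ and put $m=F^{-1}(F(R_{\mathsf H})+F(R_{\mathsf T}))\ge\max R$. The derivative of $\ell$ along $\mathbf 1$ is $(f(R_{\mathsf H})+f(R_{\mathsf T}))/f(m)$. It is at most $2$ by monotonicity. It is at least $1$ because $f(R_a)\ge F(R_a)f(m)/F(m)$. On the set where $f(R)=0$, the continuous function $\ell$ is constant.

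Write $d=d_0+(\sigma\cdot d)\mathbf 1$. Since $f(R)\cdot d_0=0$, convexity of $F$ gives $\ell(R+d_0)\ge\ell(R)$, and so $f(R+d_0)\ne0$. Moving along $\mathbf 1$ proves the displayed inequality.

The derivative bounds and $\ell(0)=0$ also show that
$$f(M)>0\ \text{ and }\ \ell(R)\le\ell(M\mathbf 1)\quad\Longrightarrow\quad M\ge\min\{\ell(R),\ell(R)/2\}=\tfrac12\big(\ell(R)-\ell(R)^-\big). \tag{4}$$
Taking $M=\max R$ proves the remaining claim.

(d) The hypothesis implies $1.9\le f(R_{\mathsf H})/f(R_{\mathsf T})\le2.1$. Let $D=R_{\mathsf H}-R_{\mathsf T}>0$ and $M=R_{\mathsf T}+0.65D$. By log-concavity and monotonicity,
$$\int_{R_{\mathsf T}}^Mf\ \ge\ Df(R_{\mathsf T})\int_0^{0.65}1.9^y\,dy\ \ge\ 0.78\,Df(R_{\mathsf T})\ \ge\ 0.35\,Df(R_{\mathsf H})\ \ge\ \int_M^{R_{\mathsf H}}f .$$
Thus $\ell(R)\le\ell(M\mathbf 1)$, and (4) applies. In particular $R_{\mathsf H}\ge M\ge-\ell(R)^-$, so (a) gives $3D\ge\tau-\ell(R)^-$. Substituting the bounds on $M$ and $D$ into $\sigma^*\cdot R=M+D/60$ completes the proof. ∎

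### B.5 Proof of Theorem 4.3

Let $R_{i,t}$ and $Y_{i,t}$ be the true and estimated cumulative regrets at player $i$'s late state. Define
$$X_{i,t}=\sum_{k\le t}V_{i,k},\qquad x_{i,t}=X_{i,t}/t,\qquad\Psi_{i,t}=t\,\psi(x_{i,t}),\qquad\xi_{i,t}=|V_{i,t}-v_{i,t}|,$$
with $\Psi_{i,0}=0$. Definition 4.1 gives
$$Y_{i,t}=R_{i,t}+\Psi_{i,t}\,c-\tfrac12\kappa\varsigma_i\Psi_{-i,t}\,(1,-1)+3\omega t\,(5,1). \tag{5}$$
Because $|\Psi_{i,t}|\le\omega t$, we have componentwise
$$R_{i,t}\le Y_{i,t}\le R_{i,t}+17\omega t\,\mathbf 1. \tag{6}$$
Likewise, for $t\ge1$, the error at the early state lies in $[-17\omega t,0]$ for each face and in $(0,19\omega t]$ for $\mathsf W$.

A best response waits and then calls the better face. Writing $\mathcal G_t=2t\varepsilon_t$, we obtain from (2)
$$\mathcal G_t=K\sum_i\sum_{k\le t}\pi_{i,k}+\sum_i\big(\max R_{i,t}-\sigma^*\cdot R_{i,t}\big),\qquad \max R_{i,t}-\sigma^*\cdot R_{i,t}\ge\tfrac13|X_{-i,t}|. \tag{7}$$

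**Step 1: a large $\tau$ is costly.** For $0\le D<\tau/3$, Lemma B.1(a) gives $f(-D)\ge f(0)/2$. Log-concavity then gives $f(D)\le2f(0)$. After $k$ iterations, the estimates at an early state have magnitude at most $(K+2)k$. So $\pi_{i,k+1}\ge1/3$ whenever $k<\tau/(3K+6)$, and (7) implies
$$\mathcal G_t\ge\min\{t,\tau/5\}. \tag{8}$$
This proves the theorem if $\tau=\infty$. Assume from now on that $\tau<\infty$.

**Step 2: early calls have little effect on the late states.** By (2), the true regret for $\mathsf W$ is nonnegative, so its estimate is positive for $t\ge1$.

Initially $\pi_{i,1}=2/3$. Suppose that $\pi_{i,k}\le2/3$ for all $k\le t$. Then each early face has estimated regret at most $(1-K/3)t\le-Kt/4$, and so $\pi_{i,t+1}\le2/3$. By induction, this bound on the estimates holds for all $t\ge1$. It follows that $\pi_{i,t+1}\le2f(-Kt/4)/f(0)$ if $f(0)>0$, and $\pi_{i,t+1}=0$ otherwise. Comparison with the integral $F(0)$ gives $\sum_{t\ge2}\pi_{i,t}\le8\tau/K$.

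The first iteration is uniform, so $\xi_{i,1}=0$. Therefore
$$\Xi:=\sum_i\sum_{t\ge1}\xi_{i,t}\le16\tau/K=\tau/1000 .$$
By (2), each increment of $\sum_i\sigma^*\cdot R_{i,t}$ equals $V_1v_2-V_2v_1$, which has magnitude at most $\xi_1+\xi_2$. Hence
$$\Big|\sum_i\sigma^*\cdot R_{i,t}\Big|\le\Xi. \tag{9}$$

**Step 3: feedback raises the potential.** Let $\mu_{i,t}\in[0,\theta]$ be the slope of the line through the graph of $\psi$ at $x_{i,t-1}$ and $x_{i,t}$, and let $\iota_{i,t}$ be its value at zero. If these points coincide or $t=1$, use a one-sided tangent at $x_{i,t}$.

We have $|\iota_{i,t}|\le\omega$. For points on opposite sides of zero, $\iota_{i,t}$ is a convex combination of two values of $\psi$. For points on the same side, the bound follows from oddness, monotonicity and concavity. Since $tx_{i,t}-(t-1)x_{i,t-1}=V_{i,t}$,
$$\Psi_{i,t}-\Psi_{i,t-1}=\mu_{i,t}V_{i,t}+\iota_{i,t}.$$

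The late policy $\sigma_{i,t}$ is orthogonal to the true instantaneous regret. Using (5) and $\theta^2\le\omega$,
$$\sigma_{i,t}\cdot(Y_{i,t}-Y_{i,t-1})\ \ge\ \mu_{i,t}v_{i,t}V_{i,t}-\omega-\theta(\theta+\omega)+3\omega\ \ge\ \tfrac12\mu_{i,t}v_{i,t}^2-\tfrac12\theta\xi_{i,t}.$$
The last step uses $2vV\ge v^2-(V-v)^2$ and $\xi_{i,t}\le1$. Write $\ell_{i,t}=\ell(Y_{i,t})$. Provided $f(Y_{i,t-1})\ne0$, Lemma B.1(c) gives
$$\ell_{i,t}-\ell_{i,t-1}\ge\tfrac12\mu_{i,t}v_{i,t}^2-\theta\xi_{i,t}. \tag{10}$$

We check this proviso using Lemma B.1(b). Note that $\max Y_{i,1}\ge\max R_{i,1}=1/12$.

- If $\tau>0$, induction from $\ell_{i,0}=0$ gives $\ell_{i,t}\ge-\theta\sum_{k\le t}\xi_{i,k}>-\tau$.
- If $\tau=0$, then $\Xi=0$, and induction from $t=1$ gives $\ell_{i,t}\ge1/12$.

In both cases $f(Y_{i,t})\ne0$ and $\ell_{1,t}^-+\ell_{2,t}^-\le\Xi$ for all $t\ge1$. Now set
$$L_t=2\tau+\sum_i\Big(\ell_{i,t}+\theta\sum_{k\le t}\xi_{i,k}\Big).$$
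For $t\ge1$, we have $L_t\ge2\tau$ and
$$L_{t+1}-L_t\ge\tfrac12\sum_i\mu_{i,t+1}v_{i,t+1}^2\ge0. \tag{11}$$
Lemma B.1(b) gives $\sum_i\max Y_{i,t}\le L_t$, so $L_1\ge1/6$. Combining the same inequality with (6), (7) and (9) yields
$$|X_{1,t}|+|X_{2,t}|\le3(L_t+\Xi)\le4L_t. \tag{12}$$

**Step 4: a large potential keeps play away from equilibrium.** Let $t\ge1$ and suppose that $|v_{i,t+1}|\le1/100$ for both players. By (5) and (9), $\sum_i\sigma^*\cdot Y_{i,t}\le\Xi+23\omega t$. Applying Lemma B.1(d) to both players gives
$$23\omega t\ \ge\ \frac{L_t-2\tau}2+\frac\tau{90}-\frac52\,\Xi\ \ge\ \frac{L_t}{250}.$$
Consequently,
$$L_t>6000\,\omega t\quad\Longrightarrow\quad\max_i|v_{i,t+1}|>1/100. \tag{13}$$

**Step 5: the potential grows linearly.** We claim that $L_t\ge10^{-5}\theta t$ for all $t\ge1$. For $t\le8/\theta$, this follows from $L_t\ge1/6$. Suppose that it holds at some $t\ge4/\theta$.

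If $L_t\ge2\cdot10^{-5}\theta t$, monotonicity proves the claim at $t+1$. Otherwise, (12) shows that $|X_{i,t}|$ and $|X_{i,t+1}|$ are at most $8\cdot10^{-5}\theta t+1<\theta t/2$. Thus $\mu_{i,t+1}\ge\theta/3$ for both players. Since $\omega\le10^{-9}\theta$, the inductive hypothesis lets us apply (13). By (11),
$$L_{t+1}-L_t\ge\frac12\cdot\frac\theta3\cdot10^{-4}\ge10^{-5}\theta ,$$
which completes the induction.

**Step 6: from the potential to exploitability.** By Lemma B.1(c), followed by (6), (7) and (9),
$$L_t\le2\sum_i\max Y_{i,t}+2\Xi+2\tau\le2\mathcal G_t+68\omega t+3\tau .$$
By (8), either $\mathcal G_t\ge t$, in which case $\varepsilon_t\ge1/2$, or $\tau\le5\mathcal G_t$. In the second case, Step 5 gives
$$10^{-5}\theta t\le17\mathcal G_t+68\omega t .$$
Since $\omega\le10^{-9}\theta$, we conclude that $\varepsilon_t=\mathcal G_t/(2t)\ge10^{-7}\theta$. ∎
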